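\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hd}{\mathrm{h}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\vp}{\bm{\varphi}}
\newcommand{\zb}{\bm{z}}
\newcommand{\wb}{\bm{w}}
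\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Route to Simultaneous Sieve Inference\\ for Nonlinear Time Series Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the simultaneous inference theorem of Ding and Zhou for time-varying
nonlinear regression and the Gaussian approximation on which it rests. The known proofs of that
approximation truncate the series, make it $m$-dependent, and invoke a convex-set Berry--Esseen
theorem for locally dependent vectors. We give a self-contained proof based on one resampling
identity and Gaussian integration by parts. It treats all convex sets at once and gives a smaller
error. The inference theorem then follows from one linearization, after some corrections to its
printed statement, which we list. As a by-product we obtain the convex-set rate $n^{-1/2}\log^3 n$
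for nonlinear non-stationary time series with four moments.
\end{abstract}

\section{Introduction}

A regression relationship observed over a long period may be nonlinear and may also drift. A model
with both features is
\begin{equation}\label{eq_model}
Y_i=\sum_{j=1}^r m_j(t_i,X_{j,i})+\epsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,
\end{equation}
where $r$ is fixed and the covariates and errors are locally stationary. Ding and Zhou \cite{DZ}
estimate the $m_j$ by least squares on a sieve of growing dimension $p$. Their Theorem 4.1 gives
the limit law of the estimator and describes the critical value of a simultaneous confidence region
(SCR). Its difficulty lies in their Theorem A.1, a Gaussian approximation for affine and quadratic
forms of a $p$-dimensional score. We prove both theorems and keep their numbers. Earlier work is
reviewed in Section \ref{sec_related}, and the argument is outlined in Section \ref{sec_overview}.

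\subsection{Some related results}\label{sec_related}

The proof of Theorem A.1 in \cite{DZ} passes to an $m$-dependent sum, truncates it, and applies
Fang's theorem \cite{Fang} for bounded decomposable vectors. It then compares covariances and undoes
both reductions, with a separate anti-concentration inequality for quadratic forms. The order of the
critical value is extracted from the volume-of-tubes formula. The later version \cite{DZ25} also
relies on affine-form approximations and tubes. Liu, Yang and Zhou \cite{LYZ} treat all convex sets,
and their bound with rate near $n^{-1/2}$ again combines truncation, $m$-dependence and \cite{Fang}.
For rectangles and stationary series, Jirak, Peer and Wu \cite{JPW} obtain optimal rates by a much
longer argument that also uses resampling and heat flow.

The tools used below have a history. The covariance identity is an ordered form of Chatterjee's
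\cite{Chat}; see also \cite{CR}. Bounding the convex distance recursively along a Gaussian
interpolation goes back to G\"otze \cite{Gotze}, and smoothing through the distance to the set to
Bentkus \cite{Bentkus}. Closing the recursion with a variance estimate instead of boundedness is an
idea of Schulte and Yukich \cite{SY}. Kasprzak and Peccati \cite{KP} carried it over to functions of
independent variables, and theirs is the closest argument to ours. Their bound needs six moments and
has a prefactor $p^4$, which is too large for Theorem A.1. Lemma \ref{lem_density} is known: see
\cite{CCK} for suprema, and \cite[Theorem 2]{IG} for a sharper form of the same integration by parts.

\subsection{Overview of the results and the proof}\label{sec_overview}

Three observations shorten the proof.
\begin{enumerate}
\item[(1).] Resampling one innovation gives an exact integration by parts for the original sum.
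No approximating time series is needed.
\item[(2).] A piecewise linear function of the signed distance to a convex set satisfies the
increment bound \eqref{eq_key}, whatever the size of the increment. This replaces boundedness of the
summands. Only two derivatives and one Efron--Stein estimate are then required.
\item[(3).] The order $\sqrt{\log n}$ of the critical value follows from a net and a greedy choice
of directions. No surface area has to be estimated.
\end{enumerate}
Theorem A.1 is obtained for every basis listed in \cite{DZ}, with a stronger conclusion. Theorem 4.1
cannot be taken literally as printed, and Remark \ref{rmk_changes} explains each change. No lemma
of \cite{DZ} and no central limit theorem is used. We quote Szeg\H{o}'s bound to check the Jacobi
basis and, as \cite{DZ} does, the classical tube formula for the expansion \eqref{eq_tube}. The
other theorems of \cite{DZ} are not reproved.

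Sections \ref{sec_model} and \ref{sec_sieve} describe the model and the estimator, and Section
\ref{sec_inference} states the theorem. Appendix \ref{sec_proofs} contains the proofs, Appendix
\ref{sec_aux} three auxiliary lemmas, and Appendix \ref{sec_bases} the facts about the bases.

\section{The model and assumptions}\label{sec_model}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|V\|_q=(\E|V|^q)^{1/q}$. Constants $C$
do not depend on $n$. Let $\eta_k,\eta_k'$, $k\in\mathbb Z$, be i.i.d., and let
$\FF_i=(\dots,\eta_{i-1},\eta_i)$. For a function $V$ of $(\eta_k)$, let $V^{(k)}$ be the same
function with $\eta_k$ replaced by $\eta_k'$. The vector $Z\sim\mathcal N(0,I_p)$ is independent of
everything else. Dependence is measured as in \cite{Wu}.

\begin{assumption}\label{assum_model}
We have $X_{j,i}=X_{j,i}(t_i)$, $\epsilon_i=\epsilon_i(t_i)$ and $\E(\epsilon_i\mid X_{j,i})=0$.
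Each of the processes $X_{j,i}(t)$ and $\epsilon_i(t)$ has the form $G_i(t)=G(t,\FF_i)$, where, for
some $q>2$ and $\tau>0$, all $t,t'\in[0,1]$ and all $s\ge0$,
\[
\|G_0(t)\|_q\le C,\qquad \|G_0(t)-G_0(t')\|_q\le C|t-t'|,\qquad
\|G_s(t)-G_s^{(0)}(t)\|_q\le C(1+s)^{-\tau}.
\]
\end{assumption}

The filters $G$ may depend on $n$, so both settings of \cite[Assumptions 2.1 and 2.2]{DZ} are
covered. In an autoregression, $X_{j,i}(t)=G(\max(t-j/n,0),\FF_{i-j})$. The first $r$ rows of the
regression are then missing, and setting $r$ summands to zero affects none of our estimates.

\section{Sieve estimation}\label{sec_sieve}

Let $\ab=(\phi_1,\dots,\phi_c)^\top$ be orthonormal in $L^2[0,1]$, and let
$\vp=(\varphi_1,\dots,\varphi_d)^\top$ be orthonormal for some measure on $\R$. Put
\[
\bb(t,x)=\vp(x)\otimes\ab(t),\qquad p=rcd,\qquad \xi=\max_{k\le c}\sup_t|\phi_k(t)|,\qquad
\zeta=\sup_{t,x}|\bb(t,x)|.
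\]
The bases of \cite{DZ} are trigonometric, Jacobi and wavelet systems and their mapped versions. We
use only the following properties, which are verified for these bases in Appendix \ref{sec_bases}.

\begin{assumption}\label{assum_basis}
We have $C^{-1}\le\sup|\vp|\le C\sqrt d$, and $\vp$ has Lipschitz constant at most $Cd^{3/2}$. Each
$\phi_k$ has total variation at most $Cc\,\xi$. The curves $\ab/|\ab|$ and $\vp/|\vp|$ have length at
most $n^C$.
\end{assumption}

Stack the vectors $\bb(t,X_{j,i}(t))$, $1\le j\le r$, into $W_i(t)\in\R^p$, and let
$y_i(t)=W_i(t)\epsilon_i(t)$. With $W_i=W_i(t_i)$, define
\begin{gather*}
\widehat\Pi=\frac1n\sum_{i}W_iW_i^\top,\qquad \zb=\frac1{\sqrt n}\sum_i y_i(t_i),\qquad
\Sigma=\Cov(\zb),\\
\Pi=\int_0^1\E\,W_0(t)W_0(t)^\top\dd t,\qquad
\Omega=\int_0^1\sum_{s\in\mathbb Z}\Cov(y_0(t),y_s(t))\,\dd t .
\end{gather*}
Let $J_j$ embed $\R^{cd}$ as the $j$th block of $\R^p$. The least squares estimator is
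\[
\widehat m_j(t,x)=\bb(t,x)^\top J_j^\top\widehat{\bm\beta},\qquad
\widehat{\bm\beta}=\widehat\Pi^{-1}\frac1n\sum_iW_iY_i .
\]

\section{Simultaneous inference}\label{sec_inference}

For sequences $m,\hd\ge1$, the control parameter of \cite{DZ} is
\begin{align*}
\Theta(\chi)={}&\frac{p^{7/4}\hd^3m^2}{\sqrt n}
+\Big[\sqrt p\,\zeta\big(p\xi^2m^{1-\tau}+pn\xi^4\hd^{2-q}\big)\Big]^\chi
+\big[p\sqrt n\,\zeta\xi^2\hd^{1-q}\big]^\chi\\
&+\big[\zeta p^2\xi m^{1-\tau}\big]^\chi+\frac{p\xi^2}{n}
+p^{3/2}\zeta\xi^2n^{-1+\frac2{\tau+1}}+\Theta_*,
\qquad \Theta_*:=\frac{p^{3/2}\zeta\xi^2n^{2/\tau}}{\sqrt n}.
\end{align*}
Suppose that $\Theta(\chi)=\oo(1)$ for some $\chi>0$. Since $\xi\ge1$ and $\zeta\ge C^{-1}$, this
forces $\hd^3=\oo(\sqrt n)$ and $n=\oo(\hd^{q-2})$. Hence
\begin{equation}\label{eq_growth}
q\ge8,\qquad \tau>4,\qquad \Theta_*=\oo(1).
\end{equation}
These are the only consequences that we need.

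Fix $j$ and let $\XX=\{(t,x)\in[0,1]\times\R:\bb(t,x)\ne0\}$. On $\XX$ define
\[
A=\Omega^{1/2}\Pi^{-1}J_j,\qquad h_j=|A\bb|,\qquad T=A\bb/h_j .
\]
Let $\MM$ be the closure of $T(\XX)$, and let $\rho_\MM(x)=\sup_{v\in\MM}|v^\top x|$. For
$\alpha\in(0,1)$ define $c_\alpha$ by $\p(\rho_\MM(Z)>c_\alpha)=\alpha$.

\begin{theorem}\label{thm_main}
Suppose that Assumptions \ref{assum_model} and \ref{assum_basis} hold and that $\Theta(1)=\oo(1)$,
or merely \eqref{eq_growth}. Let $\kappa I\preceq\Pi\preceq CI$ and $\Omega\succeq\kappa I$ for a
constant $\kappa>0$. Assume that for some $\gamma>1/2$ and $\bm\beta\in\R^p$ the sieve errors
$\varrho_k=m_k-\bb^\top J_k^\top\bm\beta$ satisfy
\begin{equation}\label{eq_bias}
\max_{k\le r}\sup_{t,x}|\varrho_k(t,x)|\le Cn^{-\gamma}.
\end{equation}
\begin{enumerate}
\item[(1).] At every $(t,x)$ with $\liminf_n|\bb(t,x)|>0$, we have
$\sqrt n(\widehat m_j-m_j)/h_j\Rightarrow\mathcal N(0,1)$.
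\item[(2).] Let $|\varrho_j|\le Cn^{-\gamma}|\bb|$ on $\XX$, which follows from \eqref{eq_bias} when
$|\bb|$ is bounded below. Then
\[
\sup_{y\in\R}\Big|\p\Big(\sup_\XX\frac{\sqrt n\,|\widehat m_j-m_j|}{h_j}\le y\Big)
-\p(\rho_\MM(Z)\le y)\Big|\to0 .
\]
In particular, the SCR $\widehat m_j\pm c_\alpha h_j/\sqrt n$ has asymptotic coverage $1-\alpha$.
\item[(3).] For each $n$ for which $\MM$ is a surface as in Lemma \ref{lem_tube}, with area
$\kappa_0$ and boundary length $\zeta_0$, we have, as $\alpha\to0$,
\begin{equation}\label{eq_tube}
\alpha=\frac{c_\alpha\kappa_0}{\sqrt2\pi^{3/2}}e^{-c_\alpha^2/2}
+\frac{\zeta_0}{2\pi}e^{-c_\alpha^2/2}+2(1-\Phi(c_\alpha))+\oo\big(e^{-c_\alpha^2/2}\big).
\end{equation}
If $\alpha$ is fixed and $c$ grows at least as a positive power of $n$, then
$c_\alpha\asymp\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk_changes}
Parts (1) and (3) are the assertions of \cite[Theorem 4.1]{DZ}, and part (2) identifies $c_\alpha$
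with the critical value defined there. The statement departs from the printed one in four places.

(a) In \cite{DZ}, $\Pi$ is defined as a long-run covariance of the regressors but is used as the
limit of $\widehat\Pi$. That limit is the second moment matrix above. The two already differ for
i.i.d.\ covariates, and only the latter gives the right variance.

(b) The printed assumptions bound the eigenvalues of $\Pi$ and $\Omega$ from below, while the proof
in \cite{DZ} also uses upper bounds for both. We keep the one for $\Pi$. Without it, an atom of the
covariate at which the noise vanishes can make $h_j$ of order $\sqrt{c/d}$, which need not dominate
the scaled bias $n^{1/2-\gamma}$.

(c) In \cite{DZ}, the error in \eqref{eq_bias} is written as $c^{-\mathsf m_1}+d^{-\mathsf m_2}$,
the classical Jackson rate for smoothness $(\mathsf m_1,\mathsf m_2)$, and this is assumed to be
$\OO(n^{-\gamma})$. We impose the bound on the error itself, so every case in which that rate is
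valid is covered. Smoothness alone is not enough. With a trigonometric time basis,
$\widehat m_j(0,x)=\widehat m_j(1,x)$, so (1) fails for $m_j(t,x)=t$. Likewise, if $\bb\to0$ as
$|x|\to\infty$, the SCR never covers $m_j\equiv1$; hence the condition in (2). The condition in (1)
holds throughout $\XX$ for the listed bases.

(d) The proof in \cite{DZ} takes \eqref{eq_tube} from the tube formula, which concerns a fixed
regular surface and a high level. We state it in that sense and claim no uniformity in $n$. The
formula is not uniform over surfaces: for $N$ copies of one surface in mutually orthogonal
subspaces, independence shows that its right side tends to $-\log(1-\alpha)$ as $N\to\infty$.
\end{remark}

\appendix

\section{Technical proofs}\label{sec_proofs}

\subsection{Moment estimates for the sieve}

Put $\ell=d^{3/(2\tau)}$ and $\omega_s=\min\{1,(\ell/(1+s))^{\tau/2}\}$ for $s\ge0$, with
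$\omega_s=0$ for $s<0$. Under \eqref{eq_growth}, $\sum_s\omega_s\le C\ell$ and $p^3\le Cn$, so
$\ell\le Cn^{1/(2\tau)}$. Assumption \ref{assum_basis} gives $\zeta^2\le Cp\xi^2$, and therefore
\begin{equation}\label{eq_small}
\sqrt{p/n}\,(\zeta\ell)^3\le C\,\Theta_*\,n^{-1/(2\tau)} .
\end{equation}

\begin{lemma}\label{lem_moments}
Under Assumptions \ref{assum_model} and \ref{assum_basis} and \eqref{eq_growth},
\begin{gather}
\|W_s(t)-W_s^{(0)}(t)\|_8+\|y_s(t)-y_s^{(0)}(t)\|_4\le C\zeta\omega_s^2,\label{eq_dep}\\
\|\zb\|_2\le C\zeta\ell,\qquad \|\widehat\Pi-\Pi\|_2\le C\zeta^2\ell\sqrt{p/n},\qquad
|\Sigma-\Omega|\le Cp^{-1}n^{-2/\tau}.\label{eq_mom}
\end{gather}
If $\Pi\preceq CI$, then also $\Omega\preceq CdI$.
\end{lemma}

\begin{proof}
We have $|W_s(t)|\le C\zeta$ and
$|W_s(t)-W_s^{(0)}(t)|\le C\zeta\min\{1,d^{3/2}\sum_j|X_{j,s}(t)-X_{j,s}^{(0)}(t)|\}$. With
H\"older's inequality this gives \eqref{eq_dep}. Lemma \ref{lem_resample} then yields
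$\|\zb\|_2\le C\zeta\ell$, $\|\widehat\Pi-\E\widehat\Pi\|_2\le C\zeta^2\ell/\sqrt n$ and, for $s\ge0$,
\begin{equation}\label{eq_lag}
|\Cov(y_0(t),y_s(t'))|\le C\zeta^2\sum_{k\ge0}\omega_k^2\omega_{k+s}^2
\le C\zeta^2\ell\omega_s^2\le C\zeta^2d^2(1+s)^{-\tau}.
\end{equation}

The curve $\ab$ has length at most $Cc^2\xi$. So, as curves in $L^2$, both $W_0(\cdot)$ and
$y_0(\cdot)$ have norm at most $C\zeta$ and length at most $C\zeta(c^2+d^{3/2})\le C\zeta p^2$.
Comparing a Riemann sum with its integral gives
$|\E\widehat\Pi-\Pi|\le C\zeta^2p^2/n\le C\zeta^2\sqrt{p/n}$. In the same way,
\[
\Big|\frac1n\sum_{i=1}^{n-s}\Cov(y_0(t_i),y_s(t_{i+s}))-\int_0^1\Cov(y_0(t),y_s(t))\,\dd t\Big|
\le C\zeta^2p^2\,\frac{1+s}n,
\]
because the intervals $(t_{i-1},t_{i+s}]$ overlap at most $1+s$ times and at most $s$ summands are
missing. The two terms on the left are the lag-$s$ parts of $\Sigma$ and $\Omega$, and negative lags
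are their transposes. Together with \eqref{eq_lag}, this gives
\[
|\Sigma-\Omega|\le C\zeta^2p^2\sum_{s\ge1}\min(s/n,s^{-\tau})\le C\zeta^2p^2n^{-1+\frac2{\tau+1}}
\le C\Theta_*^2\,p^{-1}n^{-2/\tau}.
\]

For the last claim, take a unit vector $v\in\R^p$ and arrange it as an $rd\times c$ matrix $V$. For
$v^\top W_s(t)$ and $v^\top y_s(t)$, the bounds leading to \eqref{eq_lag} hold with $\zeta$ replaced
by $\sqrt d\,|V\ab(t)|$, whose square integrates to $d$. So the lag-$s$ part of $v^\top\Omega v$ is
at most $Cd^3(1+|s|)^{-4}$. Since $\epsilon^2\le d^{1/4}+d^{-3/4}\epsilon^8$, it is also at most
\[
\int_0^1\E\,(v^\top W_0(t))^2\epsilon_0(t)^2\,\dd t\le d^{1/4}v^\top\Pi v+Cd^{1/4}\le Cd^{1/4}.
\]
Use the second bound for $|s|\le d^{3/4}$ and the first otherwise.
\end{proof}

\subsection{Gaussian approximation and proof of Theorem \ref{thm_main}}

Let $\KK(U,V)$ be the supremum of $|\p(U\in K)-\p(V\in K)|$ over Borel convex sets $K\subset\R^p$.
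The following general bound is proved in Section \ref{sec_core}.

\begin{proposition}\label{prop_core}
Let $n\ge3$, let $y_1,\dots,y_n\in\R^p$ be centered with $y_i$ a function of $\FF_i$, and suppose
that $S=n^{-1/2}\sum_iy_i$ has covariance $I_p$. Assume that
$\|y_i-y_i^{(k)}\|_4\le B\omega_{i-k}^2$, where $0\le\omega_s\le1$, $\sum_s\omega_s\le\ell$ and
$B,\ell\ge1$. Then, with an absolute constant $C$,
\[
\KK(S,Z)\le C\sqrt p\,(B\ell)^3\,\frac{\log^3n}{\sqrt n}.
\]
\end{proposition}

\begin{theorem}\label{thm_ga}
Suppose that Assumptions \ref{assum_model} and \ref{assum_basis} and \eqref{eq_growth} hold and that
$\Omega\succeq\kappa I$. Let $\wb\sim\mathcal N(0,\Sigma)$. Then $\KK(\zb,\wb)=\oo(\Theta_*)$. In
particular, uniformly over vectors $\bm l$ and positive semidefinite matrices $\mathsf W$,
\begin{align*}
\sup_x|\p(\bm l^\top\zb\le x)-\p(\bm l^\top\wb\le x)|&=\oo(\Theta(1)),\\
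\sup_x|\p(\zb^\top\mathsf W\zb\le x)-\p(\wb^\top\mathsf W\wb\le x)|&=\oo(\Theta(1/2)).
\end{align*}
\end{theorem}

Theorem A.1 of \cite{DZ} asserts the last two bounds with $\OO$ in place of $\oo$, for particular
$\bm l$ and $\mathsf W$. None of the changes in Remark \ref{rmk_changes} is involved here.

\begin{proof}
By \eqref{eq_mom}, $\Sigma\succeq\kappa I/2$ for large $n$. By \eqref{eq_dep}, Proposition
\ref{prop_core} applies to $\Sigma^{-1/2}y_i(t_i)$ with parameters $C\zeta$ and $C\ell$. Invertible
linear maps preserve convexity, so \eqref{eq_small} gives
$\KK(\zb,\wb)\le C\Theta_*n^{-1/(2\tau)}\log^3n$. Both forms have convex sublevel sets, and
$\Theta_*\le\Theta(\chi)$ for every $\chi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Let $S=\Sigma^{-1/2}\zb$, so that $\KK(S,Z)\to0$. By the eigenvalue assumptions and Lemma
\ref{lem_moments},
\begin{equation}\label{eq_A}
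C^{-1}I\preceq A^\top A\preceq CdI .
\end{equation}

We first linearize. Let $W$ have rows $W_i^\top$, and let $\bm\varrho$ have entries
$\sum_k\varrho_k(t_i,X_{k,i})$. By \eqref{eq_small} and \eqref{eq_mom},
$\widehat\Pi\succeq\kappa I/2$ with probability tending to one. On that event,
\[
\sqrt n(\widehat{\bm\beta}-\bm\beta)-\Pi^{-1}\Omega^{1/2}S
=(\widehat\Pi^{-1}-\Pi^{-1})\zb+\Pi^{-1}(\Sigma^{1/2}-\Omega^{1/2})S
+\sqrt n(W^\top W)^{-1}W^\top\bm\varrho .
\]
The first term is $\OO_\p(n^{-1/(2\tau)})$ by \eqref{eq_small} and \eqref{eq_mom}. The second is
$\OO_\p(n^{-1/\tau})$, since $\|\Sigma^{1/2}-\Omega^{1/2}\|_\op\le|\Sigma-\Omega|^{1/2}$ and
$\E|S|^2=p$. The third has norm at most
$\|\widehat\Pi^{-1}\|_\op^{1/2}|\bm\varrho|\le Cn^{1/2-\gamma}$. Let
$\theta=\min\{\gamma-1/2,1/(2\tau)\}$. As $h_j\ge|\bb|/C$, we obtain
\begin{equation}\label{eq_linear}
\sup_\XX\Big|\frac{\sqrt n(\widehat m_j-m_j+\varrho_j)}{h_j}-T^\top S\Big|=\OO_\p(n^{-\theta}).
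\end{equation}
Since $|T|=1$, part (1) follows.

Next we bound $\E\rho_\MM(Z)$. The vector $\bb/|\bb|$ is the tensor product of two curves of length
at most $n^C$. By \eqref{eq_A}, $v\mapsto Av/|Av|$ is $C\sqrt d$-Lipschitz on the unit sphere. Hence
$\MM$ has a $p^{-1/2}$-net with at most $n^C$ points, and the Gaussian maximal inequality gives
\begin{equation}\label{eq_width}
\E\rho_\MM(Z)\le\sqrt{2\log(2n^C)}+p^{-1/2}\E|Z|\le C\sqrt{\log n}.
\end{equation}
By homogeneity, $x^\top\nabla\rho_\MM(x)=\rho_\MM(x)$ almost everywhere. Lemma \ref{lem_density}
thus bounds the density of $\rho_\MM(Z)$ by $C\sqrt{\log n}$. Under the condition in (2),
\eqref{eq_linear} shows that the supremum in (2) is within $n^{-\theta/2}$ of $\rho_\MM(S)$ with
probability tending to one. The sublevel sets of $\rho_\MM$ are convex, so the difference in (2) is
at most $\KK(S,Z)+Cn^{-\theta/2}\sqrt{\log n}+\oo(1)$. This proves (2).

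In (3), the expansion is Lemma \ref{lem_tube} at the level $c_\alpha$. Markov's inequality and
\eqref{eq_width} give $c_\alpha\le C\alpha^{-1}\sqrt{\log n}$. For the lower bound, let $P$ be an
orthogonal projection of rank $k$ in $\R^p$. Integrating against the measure for which $\bb$ is
orthonormal and using \eqref{eq_A}, we find
\[
\int|PA\bb|^2=|PA|^2\le Cdk,\qquad \int|A\bb|^2=|A|^2\ge cd/C .
\]
If $k\le c/(2C^2)$, some $v\in\MM$ therefore has $|Pv|^2\le1/2$. So we can choose
$v_1,\dots,v_N\in\MM$, with $N\asymp c$, each at distance at least $2^{-1/2}$ from the span of its
predecessors. Given $v_1^\top Z,\dots,v_{k-1}^\top Z$, the variable $v_k^\top Z$ is Gaussian with
variance at least $1/2$. Hence, for large $N$,
\[
\p\big(\rho_\MM(Z)\le\tfrac12\sqrt{\log N}\big)\le\p\big(|Z_1|\le\sqrt{(\log N)/2}\big)^N
\le(1-N^{-1/2})^N\to0 .
\]
Thus $c_\alpha\ge\frac12\sqrt{\log N}\asymp\sqrt{\log n}$ for large $n$.
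\end{proof}

\subsection{Proof of Proposition \ref{prop_core}}\label{sec_core}

In this subsection all constants are absolute. Write $\KK=\KK(S,Z)$ and
\[
\nu=\frac{B\ell}{\sqrt n},\qquad \delta=n\nu^3=\frac{(B\ell)^3}{\sqrt n},\qquad
L=4\log n,\qquad \nu_k=\frac B{\sqrt n}\sum_{i=1}^n\omega_{i-k}.
\]
Then $\nu_k\le\nu$ and $\sum_k\nu_k\le n\nu$, and our aim is $\KK\le C\sqrt p\,\delta L^3$. Sums
over $k$ run over $k\le n$; those below converge absolutely in $L^1$ because $\sum_k\nu_k<\infty$.

\medskip
\noindent{\bf Step one. \underline{One variance estimate.}} Let
\[
\Delta_k=S-S^{(k)},\qquad M_k=\E(\Delta_k\mid\FF_k),\qquad D_k=(M_k,\Delta_k)\in\R^{2p},
\]
so that $\|D_k\|_4\le2\nu_k$. A superscript $[j]$ will mean that the pair $(\eta_j,\eta_j')$ has
been replaced by a fresh copy. This changes $y_i-y_i^{(k)}$, in $L^4$, by at most
\[
2B\min(\omega_{i-j}^2,\omega_{i-k}^2)\le2B\omega_{i-j}\omega_{i-k},
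\]
as one sees by pairing the four terms in the two possible ways. Moreover, $M_k-M_k^{[j]}$ is the
conditional expectation of $\Delta_k-\Delta_k^{[j]}$ given $\FF_k$ and, when $j\le k$, the fresh copy
of $\eta_j$. Summing over $i$ and $k$ gives $\sum_k\|D_k-D_k^{[j]}\|_4\le4\ell\nu_j$.

Let $F$ satisfy $F(0)=0$ and $|F(x)-F(x')|\le3(|x|+|x'|)|x-x'|$. By H\"older's inequality, replacing
the $j$th pair changes $\sum_kF(D_k)$ by at most $C\nu\ell\nu_j$ in $L^2$. Lemma \ref{lem_resample},
applied to the sequence of pairs, bounds the variance of this sum by $C\ell^2n\nu^4$. We use this
for $\Gamma$ and for $R/\sqrt\nu$, where
\[
\Gamma=\sum_kM_k\Delta_k^\top,\qquad R=\sum_k\min(|D_k|,\sqrt\nu)^3 .
\]
By \eqref{eq_cov}, $\E\Gamma=I$. Since $\ell\sqrt n\,\nu^2\le\delta$ and $\ell\nu\le\delta$, we get
\begin{equation}\label{eq_var}
\E|\Gamma-I|\le C\delta,\qquad \E R\le8\delta,\qquad \Var R\le C\ell^2n\nu^5\le C\delta^3 .
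\end{equation}

\medskip
\noindent{\bf Step two. \underline{Smoothing.}} Let $\mathcal R$ be the class of finite-valued
suprema of functions $v^\top x-s$ with $|v|=1$ and $s\in\R$. If $K$ is convex and neither empty nor
$\R^p$, its signed distance $\rho_K(x)=\sup_{|v|=1}\inf_{y\in K}v^\top(x-y)$ lies in $\mathcal R$.
By separation, $\{\rho_K<0\}\subset K\subset\{\rho_K\le0\}$.

Fix $\lambda\ge\delta$. For $\rho\in\mathcal R$ put $f_\rho=\min\{1,(1-\rho/\lambda)_+\}$. Then
$f_{\rho_K+\lambda}\le\mathbf 1_K\le f_{\rho_K}$, and Lemma \ref{lem_density} gives
\begin{equation}\label{eq_smooth}
\KK\le\sqrt p\,\lambda+\sup_{\rho\in\mathcal R}|\E f_\rho(S)-\E f_\rho(Z)| .
\end{equation}
Fix $\rho$ and write $f=f_\rho$. For all $x,u\in\R^p$,
\begin{equation}\label{eq_key}
|f(x+u)-f(x)|\le\frac{3|u|}{\lambda+|\rho(x)|}.
\end{equation}
Indeed, $\rho$ is $1$-Lipschitz, so the left side vanishes if $|\rho(x)|>\lambda+|u|$. Otherwise
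$\lambda+|\rho(x)|\le3\max(\lambda,|u|)$, while the left side is at most $|u|/\max(\lambda,|u|)$.

For $0\le t\le1$ let $U_t=\sqrt{1-t}\,S+\sqrt t\,Z$ and $Q=1/(\lambda+|\rho(U_t)|)$. Given $Z$, the
event $|\rho(U_t)|\le s$ says that $S$ lies in the difference of two nested convex sets. Replacing
$S$ by an independent standard Gaussian vector therefore changes its probability by at most $2\KK$,
and makes $U_t$ standard Gaussian. By Lemma \ref{lem_density},
$\p(|\rho(U_t)|\le s)\le2\KK+2\sqrt p\,s$. Using this for $s\le1$, and recalling that
$\lambda\ge n^{-1/2}$, we get
\[
\E Q=\int_0^\infty\frac{\p(|\rho(U_t)|\le s)}{(\lambda+s)^2}\,\dd s\le\frac{2\KK}\lambda+C\sqrt p\,L .
\]
Now $R\le\E R+\delta+(R-\E R)^2/\delta$ and $Q\le1/\delta$. So \eqref{eq_var} gives
\begin{equation}\label{eq_RQ}
\E[RQ]\le9\delta\,\E Q+\delta^{-2}\Var R\le C\delta\big(\KK/\lambda+\sqrt p\,L\big).
\end{equation}

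\medskip
\noindent{\bf Step three. \underline{Interpolation.}} Let $g_t(x)=\E f(x+\sqrt tZ)$ and
$H=ZZ^\top-I$. Differentiating the Gaussian density gives
$\nabla^2g_t(x)=t^{-1}\E[f(x+\sqrt tZ)H]$ and $\partial_tg_t=\frac12\operatorname{tr}\nabla^2g_t$.
Hence, for $0<t<1$,
\[
2\frac{\dd}{\dd t}\E f(U_t)=\E\operatorname{tr}\nabla^2g_t(\sqrt{1-t}\,S)
-\frac{\E\,S^\top\nabla g_t(\sqrt{1-t}\,S)}{\sqrt{1-t}} .
\]
By \eqref{eq_cov} and the fundamental theorem of calculus, the last fraction equals
$\sum_k\E\,M_k^\top\nabla^2g_t(\sqrt{1-t}\,(S-\vartheta\Delta_k))\Delta_k$, where $\vartheta$ is an
independent uniform variable on $[0,1]$. Substituting the formula for $\nabla^2g_t$, we arrive at
\begin{equation}\label{eq_identity}
2t\frac{\dd}{\dd t}\E f(U_t)=\E\big[f(U_t)\operatorname{tr}(H(I-\Gamma))\big]
+\sum_k\E\Big[\big(f(U_t)-f(U_t-\vartheta\sqrt{1-t}\,\Delta_k)\big)M_k^\top H\Delta_k\Big].
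\end{equation}

For a fixed matrix $V$ we have $\E(\operatorname{tr}HV)^2\le2|V|^2$. So the first term is at most
$C\delta$ in absolute value, by \eqref{eq_var}.

For unit vectors $u,v$ we have $|u^\top Hv|\le1+\{(u^\top Z)^2+(v^\top Z)^2\}/2$. Thus
$\E\exp(|u^\top Hv|/4)\le2$ and $\E(|u^\top Hv|-L)_+\le8/n$. Apply this conditionally on the
innovations, to the directions of $M_k$ and $\Delta_k$. With \eqref{eq_key} and $0\le f\le1$, it
bounds the $k$th summand of \eqref{eq_identity} in absolute value by
\[
L\,\E\big[|D_k|^2\min(1,3|D_k|Q)\big]+\frac8n\E|D_k|^2 .
\]
Considering the cases $|D_k|\le\sqrt\nu$ and $|D_k|>\sqrt\nu$, we see that
\[
\sum_k|D_k|^2\min(1,3|D_k|Q)\le3RQ+\nu^{-1}\sum_k|D_k|^4 .
\]
Both $\nu^{-1}\sum_k\E|D_k|^4$ and $n^{-1}\sum_k\E|D_k|^2$ are at most $16\delta$. With
\eqref{eq_RQ} we conclude that
\begin{equation}\label{eq_derivative}
\Big|\frac{\dd}{\dd t}\E f(U_t)\Big|\le\frac{CL\delta}{t}\big(\KK/\lambda+\sqrt p\,L\big).
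\end{equation}

\medskip
\noindent{\bf Step four. \underline{Conclusion.}} By Lemma \ref{lem_resample},
$p=\E|S|^2\le n\nu^2\le n\lambda^2$. Since $f$ is $\lambda^{-1}$-Lipschitz, at $t=n^{-2}$ we have
$|\E f(U_t)-\E f(S)|\le2\sqrt p/(n\lambda)\le2\lambda$. Integrate \eqref{eq_derivative} over
$[n^{-2},1]$ and insert the result in \eqref{eq_smooth}. For an absolute $C_0\ge1$, this gives
\[
\KK\le(\sqrt p+2)\lambda+C_0L^2\delta\big(\KK/\lambda+\sqrt p\,L\big).
\]
The choice $\lambda=2C_0L^2\delta$ yields $\KK\le\KK/2+C\sqrt p\,\delta L^3$, which proves the
proposition. \qed

\begin{remark}
The factor $\sqrt p$ enters only through Lemma \ref{lem_density}. Ball \cite{Ball} showed that convex
sets in $\R^p$ have Gaussian surface area at most $4p^{1/4}$, so by the coarea formula $\sqrt p$ may
be replaced by $p^{1/4}$. Suppose that the coordinatewise $L^4$ dependence coefficients are
$\OO((1+s)^{-\tau})$ with $\tau>2$, and that the covariance of the normalized sum is bounded below.
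The bound is then $Cp^{7/4}n^{-1/2}\log^3n$. Reaching $n^{-1/2}$, up to logarithms, for nonlinear
series with four moments was left for further work in \cite[Section 3.2]{LYZ}. The second bound in
\cite[Theorem 3.3]{LYZ} can allow larger $p$, at a slower rate in $n$.
\end{remark}

\section{Some auxiliary lemmas}\label{sec_aux}

\begin{lemma}[Resampling]\label{lem_resample}
Let $U,V$ be square integrable vector-valued functions of $\FF_n$. Then
\begin{equation}\label{eq_cov}
\Cov(U,V)=\sum_{k\le n}\E\Big[\E(U-U^{(k)}\mid\FF_k)\,(V-V^{(k)})^\top\Big].
\end{equation}
Consequently $|\Cov(U,V)|\le\sum_k\|U-U^{(k)}\|_2\|V-V^{(k)}\|_2$, and the Efron--Stein bound
$\|U-\E U\|_2^2\le\sum_k\|U-U^{(k)}\|_2^2$ holds.
\end{lemma}

\begin{proof}
The inner expectation is $P_k=\E(U\mid\FF_k)-\E(U\mid\FF_{k-1})$. By martingale convergence and the
zero--one law, $U-\E U=\sum_kP_k$ in $L^2$. Also $\E[P_k(V^{(k)})^\top]=0$, since $P_k$ integrates to
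zero over $\eta_k$ and $V^{(k)}$ does not involve $\eta_k$. This proves \eqref{eq_cov}. The two
bounds follow from the Cauchy--Schwarz inequality, the second after taking traces.
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem_density}
Let $\rho:\R^p\to\R$ be a supremum of functions $v^\top x-s$ with $|v|=1$. Then $\rho(Z)$ has a
density bounded by $\E|Z^\top\nabla\rho(Z)|\le\sqrt p$.
\end{lemma}

\begin{proof}
The function $\rho$ is convex and $1$-Lipschitz. At each point, a limit of nearly maximizing $v$ is
a unit subgradient, so $|\nabla\rho|=1$ almost everywhere. Let $\psi$ be the distribution function
of a smooth compactly supported density, and let $\tilde\rho$ be a mollification of $\rho$. With all
functions evaluated at $Z$, Gaussian integration by parts and convexity give
\[
\E[\psi(\tilde\rho)Z^\top\nabla\tilde\rho]
=\E[\psi'(\tilde\rho)|\nabla\tilde\rho|^2+\psi(\tilde\rho)\operatorname{tr}\nabla^2\tilde\rho]
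\ge\E[\psi'(\tilde\rho)|\nabla\tilde\rho|^2].
\]
By dominated convergence, $\E\psi'(\rho(Z))\le\E|Z^\top\nabla\rho(Z)|$. Now let $\psi'$ approach the
uniform density on an arbitrary interval.
\end{proof}

The last lemma is quoted from \cite[Proposition 2]{SL}; see also \cite{TK}. It is used only for
\eqref{eq_tube}.

\begin{lemma}[Tube formula]\label{lem_tube}
Let $\MM$ be a fixed compact $C^3$ surface in the unit sphere of $\R^p$, possibly with boundary and
corners, with positive critical radius and disjoint from $-\MM$. Let $\kappa_0$ be its area and
$\zeta_0$ the length of its boundary. Then, as $y\to\infty$,
\[
\p\Big(\sup_{v\in\MM}|v^\top Z|>y\Big)=\Big(\frac{\kappa_0y}{\sqrt2\pi^{3/2}}
+\frac{\zeta_0}{2\pi}\Big)e^{-y^2/2}+2(1-\Phi(y))+\oo(e^{-y^2/2}).
\]
\end{lemma}

\section{The sieve bases}\label{sec_bases}

We check Assumption \ref{assum_basis}, for $c,d\le n$, for the bases of
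\cite[Examples C.1--C.3]{DZ}. There $\varphi_k=\sqrt{u'}\,e_k(u)$, where $(e_k)$ is orthonormal on
$[0,1]$, $u=(1+y)/2$, and $y(x)$ is $x/\sqrt{x^2+s^2}$ or $\tanh(x/s)$. Thus
$y'=s^{-1}(1-y^2)^\mu$ with $\mu\in\{3/2,1\}$, and both $u$ and $\sqrt{u'}$ are bounded and Lipschitz.

\emph{Trigonometric functions and wavelets.} The vector $\bm e=(e_k)_{k\le d}$ satisfies
$|\bm e|\le C\sqrt d$ and $|\bm e'|\le Cd^{3/2}$. This is immediate in the trigonometric case. For
periodized Daubechies wavelets of high enough order to be $C^1$, $\bm e$ is an orthogonal transform
of the $d$ finest scaling functions. These have size $\OO(\sqrt d)$ and derivative $\OO(d^{3/2})$,
and boundedly many are nonzero at any point. The bounds on $\vp$ follow, and they remain true if the
factor $\sqrt{u'}$ is omitted. In both cases each $\phi_k$ has total variation $\OO(c)$.

\emph{Jacobi functions.} Let $P_k$ be the orthonormal Jacobi polynomial with parameters $a,b>-1$.
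By symmetry we may consider only $0\le y<1$. There, for $k\ge1$, \cite[Theorem 7.32.2]{Szego} gives
\[
|P_k(y)|\le C(1-y+k^{-2})^{-a/2-1/4}.
\]
The mapped function is $(1-y)^{(a+\mu)/2}P_k(y)$ times a fixed smooth function of $y$. Since
$a+\mu>0$ and $\mu\ge1$, it is bounded uniformly in $k$. Moreover $y'\le C(1-y)$, and $P_k'$ is
$\sqrt{k(k+a+b+1)}$ times the orthonormal polynomial of degree $k-1$ with parameters $a+1,b+1$. The
same bound therefore shows that the derivative in $x$ is $\OO(k)$. Summing squares gives the bounds
on $\vp$. The time function of degree $k$ has at most $k+2$ monotone pieces, since its derivative is
a positive function times a polynomial of degree at most $k+1$. Its total variation is thus at most
$2(k+2)\xi$.

\emph{Normalized curves.} In all three cases, removing the fixed scalar weights leaves a vector of
functions whose span contains the constant $1$, with a coefficient vector of bounded norm. This
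vector therefore has norm at least $C^{-1}$ everywhere. Its derivative on $[0,1]$ is polynomially
bounded in its dimension. Hence the normalized curves have length at most $n^C$. It also follows
that $\sup|\vp|\ge C^{-1}$ and that $\liminf_n|\bb(t,x)|>0$ on $\XX$.

\end{document}
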